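# Interference Networks of Arbitrary Topology: Exact Secure Degrees of Freedom and Leakage for Generic Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study static, real, single-antenna, one-hop Gaussian networks with independent sources and non-colluding destinations. The connectivity, the message demands and the secrecy requirements are arbitrary. For algebraically independent link gains, hence for almost all gains, we find in closed form the smallest leakage pre-log of every set of messages to every destination, at every degrees of freedom point. One code attains all of these minima together. This gives the secure degrees of freedom region of every such network, with strong secrecy. In particular, if every destination hears at least $\delta$ sources, secrecy costs at most a fraction $1/\delta$ of the degrees of freedom. For interference channels on a $\delta$-regular graph, the secure degrees of freedom per user equal $\delta/(2\delta+1)$, and for this only the direct gains need to be generic.

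## I. INTRODUCTION

A destination that hears many sources at once has trouble separating them. This makes decoding harder, but it also hides messages. The basic question for secrecy in interference networks is how much protection a given pattern of interference provides, and at what cost in rate.

He and Yener [1] raised this question for static channels. For the symmetric $K$-user interference channel, they obtained positive secure degrees of freedom from layered nested lattice codes. Two features of their work lead to the present one. First, under very strong interference their scheme gives up only about a fraction $1/(K-1)$ of the rate, so that secrecy becomes free as interferers are added [1, Remark 3]. Second, their equivocation bound still holds when the destination is told the input of its own source [1, (10)], a guarantee related to the robust secrecy of [2]. We ask what law lies behind the first feature in a general network, and what the second one costs.

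The strongest exact results since then are due to Xie and Ulukus. They combined interference alignment [3], [4] with cooperative jamming [5], and found, for almost all gains, the secure degrees of freedom of the wiretap channel with helpers and several related models [6]. For the $K$-user interference channel they found the sum $K(K-1)/(2K-1)$ [7], which improves on the fading result of [8]. Reference [9] gives the regions of the multiple access wiretap and interference channels, by listing their extreme points and designing a scheme for each. X networks are studied in [10], [11]. All of these networks are fully connected, and the schemes rely on it. In [7], for example, each jammer is assigned its own block of signal dimensions, and every destination hears exactly one jammer per block. A general graph admits no such assignment.

In this paper we solve the problem for every one-hop network of single-antenna nodes with independent sources, non-colluding destinations and algebraically independent gains. Any links may be absent. A source may have any number of messages, a message may have any number of destinations, and each destination may be told the inputs of a prescribed set of sources. Theorem 3 gives the whole trade-off between the pre-logs of rate and leakage. The answer is local. The destinations that hear a source limit the entropy of its input. Whatever the source does not spend on messages can protect others, and this protection adds up over the sources that an eavesdropper hears.

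The converse follows the method of [6]. The new part is the code. We write each gain as a rational function of one auxiliary real number, times a factor that can be aligned away. Sources then send polynomials, messages are residues of these polynomials, and the gains supply the moduli. Jamming signals need not be assigned to blocks, because they can be put in general position at all destinations at once. Residues have long been used for secret sharing [12], and the separation of desired symbols at poles from interference in a polynomial space appears in cross subspace alignment [13]. Here the poles are built into the channel gains.

Two consequences answer the questions above. The vanishing cost seen in [1] is a general law (Corollary 2). For interference channels, the symmetric secure degrees of freedom depend only on the least number of interferers, and each exposed source costs exactly one interferer (Theorem 4). The latter result assumes that every source interferes somewhere. It allows arbitrary nonzero cross gains, including the unit cross gains of [1], but needs generic direct gains. Our achievability results do not cover equal direct gains.

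Section II gives the model. Section III bounds the leakage from below, and Section IV constructs the code. Section V derives the secure degrees of freedom, and Section VI concludes.

## II. SYSTEM MODEL

There are $K$ sources and finitely many destinations. Destination $i$ hears a nonempty set $\mathcal N_i$ of sources, and every source is heard somewhere. The received signal is

$$Y_i=\sum_{j\in\mathcal N_i}h_{ij}X_j+Z_i. \tag{1}$$

The gains $h_{ij}$, $j\in\mathcal N_i$, are nonzero real constants known to all nodes. The noises are independent standard Gaussians. Each source has average power $P$. Logarithms are to base 2, and $L=\frac12\log P$.

The messages $W_m$, $m\in\mathcal M$, are independent and uniform, with rates $R_m$. The finite set $\mathcal M$ is the disjoint union of sets $\mathcal M_j$, and source $j$ encodes the messages in $\mathcal M_j$ using private randomness. There is no feedback. Destination $i$ must decode a set $\mathcal D_i$ of messages from sources that it hears, and every message is demanded somewhere. A helper has $\mathcal M_j=\emptyset$, and an external eavesdropper has $\mathcal D_i=\emptyset$. A sequence of codes is *reliable* if its error probabilities vanish as the block length $N$ grows. For a set $A$ of messages we write $W_A=(W_m)_{m\in A}$ and $R(A)=\sum_{m\in A}R_m$, and similarly for other vectors.

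For $B\subseteq\mathcal N_i$, let $Y_{i,B}=\sum_{j\in B}h_{ij}X_j+Z_i$. Suppose that the inputs of the sources outside $B$ are exposed to destination $i$. Since the sources are independent, its leakage about a set $F\subseteq\mathcal M\setminus\mathcal D_i$ is

$$I\big(W_F;Y_i^N\mid X^N_{\mathcal N_i\setminus B}\big)=I\big(W_F;Y_{i,B}^N\big). \tag{2}$$

As part of the model, we fix a set $\mathcal B_i\subseteq\mathcal N_i$ of unexposed sources for each $i$. Ordinary secrecy is the case $\mathcal B_i=\mathcal N_i$. The bound in [1] corresponds to $\mathcal B_i=\mathcal N_i\setminus\{i\}$.

A pair of nonnegative vectors $(d,\lambda)$ is *achievable* if, for every $\epsilon>0$ and all large $P$, some reliable sequence of codes has

$$R_m\ge(d_m-\epsilon)L\quad\text{for all }m, \tag{3}$$

$$\limsup_{N\to\infty}\frac1N I\big(W_F;Y^N_{i,\mathcal B_i}\big)\le(\lambda_{i,F}+\epsilon)L\quad\text{for all }i\text{ and }F\subseteq\mathcal M\setminus\mathcal D_i. \tag{4}$$

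A *secrecy requirement* is any list of such pairs $(i,F)$. Its *secure degrees of freedom region* is defined in the same way, with (4) replaced by $\frac1NI(W_F;Y^N_{i,\mathcal B_i})\to0$ for the listed pairs. *Strong secrecy* omits the factor $1/N$.

The results are stated in terms of

$$\sigma_k(d)=1-\max_{r:\,k\in\mathcal N_r}d(\mathcal D_r\setminus\mathcal M_k), \tag{5}$$

$$\mathcal R_0=\{d\ge0:\ d(\mathcal M_k)\le\sigma_k(d)\text{ for all }k\}, \tag{6}$$

$$\lambda^*_{i,B,F}(d)=\max_{j\in B}\Big[d(F\cap\mathcal M_j)-\sum_{k\in B\setminus\{j\}}\Big(\sigma_k(d)-d\big(\mathcal M_k\cap(\mathcal D_i\cup F)\big)\Big)\Big]^+. \tag{7}$$

A maximum over the empty set is zero. One may read $\sigma_k$ as the entropy allowed to source $k$. The term for $k$ in (7) is the part of this allowance that remains random once the decoded and the protected messages are fixed. Note that $\mathcal R_0$ is closed under decreasing coordinates, and that $\lambda^*$ is nondecreasing in $d$.

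## III. A LOWER BOUND ON THE LEAKAGE

The argument adapts the secrecy penalty and helper lemmas of [6]. Consider a reliable sequence of codes. We drop the superscript $N$, and $O(1)$ denotes terms bounded by a constant of the network, for $P\ge1$.

Choose $v>0$ with $v\sum_{j\in\mathcal N_i}h_{ij}^2\le1$ for all $i$. Let $\tilde X_j=X_j+\tilde Z_j$, with independent Gaussian noises $\tilde Z_j$ of variance $v$, and put $I_j=I(X_j;\tilde X_j)$. Then $Y_{i,B}$ can be simulated by adding independent noise to $\sum_{j\in B}h_{ij}\tilde X_j$.

Each $m\in\mathcal M_j$ is decoded by some destination. The output of that destination can be simulated, jointly with $W_m$, from $\tilde X_j$ and independent copies of the other inputs. Fano's inequality gives $H(W_m\mid\tilde X_j)=o(N)$. Hence, for every $A\subseteq\mathcal M$,

$$I(X_j;\tilde X_j\mid W_A)=I_j-I(W_A;\tilde X_j)=I_j-NR(A\cap\mathcal M_j)+o(N). \tag{8}$$

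The inputs remain independent given $W_A$. For $j\in B\subseteq\mathcal N_i$, this gives

$$I(X_j;\tilde X_j\mid W_A)-N\,O(1)\le I(X_B;Y_{i,B}\mid W_A)\le\sum_{k\in B}I(X_k;\tilde X_k\mid W_A). \tag{9}$$

The right inequality is data processing. For the left one, the chain rule shows that the middle term is at least

$$I(X_j;Y_{i,B}\mid W_A,X_{B\setminus\{j\}})=h(X_j+Z_i/h_{ij}\mid W_A)-h(Z_i/h_{ij}).$$

Since $h_{ij}^{-2}\ge v$, the first entropy is at least $h(\tilde X_j\mid W_A)$. The second equals $h(\tilde Z_j)+N\,O(1)$.

Now let destination $r$ hear source $k$. The power constraint gives

$$N(L+O(1))\ge I(X_{\mathcal N_r};Y_r)=I(W_{\mathcal D_r};Y_r)+I(X_{\mathcal N_r};Y_r\mid W_{\mathcal D_r}).$$

Apply Fano's inequality to the first term on the right, and (8) and (9) to the second. Together with (8) for $A=\mathcal M$, this yields

$$R(\mathcal M_k)-o(1)\le\frac{I_k}{N}\le L-R(\mathcal D_r\setminus\mathcal M_k)+O(1)+o(1). \tag{10}$$

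Next fix $i$, $B$, $F$ and $j\in B$. The messages of $\mathcal D_i$ that come from $B$ can be decoded from $Y_{i,B}$, by adding independent copies of the missing signals. The other messages of $\mathcal D_i$ are independent of these messages, $W_F$ and $Y_{i,B}$ jointly. Therefore

$$\begin{aligned}
I(W_F;Y_{i,B})+o(N)&\ge I(W_F;Y_{i,B}\mid W_{\mathcal D_i})\\
&=I(X_B;Y_{i,B}\mid W_{\mathcal D_i})-I(X_B;Y_{i,B}\mid W_{\mathcal D_i\cup F}).
\end{aligned}$$

Bound the first term from below and the second from above by (9), and use (8). The quantity $I_j$ cancels, leaving

$$\frac1NI(W_F;Y_{i,B})\ge R(F\cap\mathcal M_j)-\sum_{k\in B\setminus\{j\}}\Big(\frac{I_k}N-R\big(\mathcal M_k\cap(\mathcal D_i\cup F)\big)\Big)-O(1)-o(1). \tag{11}$$

After we insert the upper bound in (10), every rate appears with a nonnegative coefficient. We may thus substitute (3), divide by $L$, and let $N\to\infty$, $P\to\infty$ and $\epsilon\to0$. This proves the following.

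*Theorem 1:* Let the gains be arbitrary nonzero numbers. Fix $i$, $B\subseteq\mathcal N_i$ and $F\subseteq\mathcal M\setminus\mathcal D_i$. Suppose that for every $\epsilon>0$ and all large $P$, some reliable sequence of codes satisfies (3) and $\limsup\frac1NI(W_F;Y_{i,B}^N)\le(\lambda+\epsilon)L$. Then $d\in\mathcal R_0$ and $\lambda\ge\lambda^*_{i,B,F}(d)$.

## IV. ACHIEVABLE RATES AND LEAKAGE

An example shows the idea. Place four users on a ring, where each destination hears its own source and the two neighbors. Source $j$ sends a random polynomial $f_j(z)$ of degree less than 3, and its message is $f_j$ modulo a quadratic $q_j$. Imagine that the cross gains are 1 and the direct gains are $g_i/q_i$, with $g_i$ quadratic. After multiplying by $q_i$, destination $i$ has

$$g_if_i+q_i(f_{i-1}+f_{i+1}).$$

This polynomial has five coefficients, and reducing it modulo $q_i$ gives the two message symbols. With all messages fixed, it still varies over a coset of $q_i\cdot\mathrm{span}\{g_i,q_{i-1},q_{i+1}\}$. Three generic quadratics span all polynomials of degree less than 3, so the interference is completely masked. Each user gets $2/5$.

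We now do this in general, on the actual channel. Fix a rational $d\in\mathcal R_0$. Messages with $d_m=0$ are not sent and are deleted from $\mathcal M$, which changes none of (5)–(7). Write $d_m=n_m/n$ with positive integers $n_m$ and $n$. Define the integers

$$x_j=n\sigma_j(d),\qquad e_{ij}=x_j-n(\mathcal D_i\cap\mathcal M_j),\qquad a_i=\max_{j\in\mathcal B_i}e_{ij},$$

where $n(A)=\sum_{m\in A}n_m$. By (5) and (6), for $j\in\mathcal N_i$,

$$n(\mathcal M_j)\le x_j\le n-n(\mathcal D_i\setminus\mathcal M_j),\qquad a_i+n(\mathcal D_i)\le n. \tag{12}$$

Call $(i,B,F)$ a *view* if $B\subseteq\mathcal B_i$ and $F\subseteq\mathcal M\setminus\mathcal D_i$. For a given view, put

$$u_j=e_{ij}-n(F\cap\mathcal M_j)\quad(j\in B),\qquad \theta_{i,B,F}=\frac1n\Big[a_i-\sum_{j\in B}u_j\Big]^+. \tag{13}$$

Then $0\le u_j\le a_i$. We will achieve the leakage pre-log $\theta_{i,B,F}$ in all views at once.

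### A. Choice of Polynomials

Let $\mathcal P_a$ be the space of polynomials in $z$ of degree less than $a$. To each message we attach a polynomial $q_m$ of degree $n_m$, and we write $q_A=\prod_{m\in A}q_m$. To each link we attach a polynomial $g_{ij}$. Its degree is $a_i-e_{ij}$ if $j\in\mathcal B_i$, and zero otherwise.

*Lemma 1:* These polynomials can be chosen in $\mathbb Z[z]$ so that the following holds over $\mathbb F_p$ for all large primes $p$. They have the stated degrees, each $q_m$ is coprime to all the other chosen polynomials, and in every view

$$\dim\sum_{j\in B}g_{ij}\,q_{F\cap\mathcal M_j}\,\mathcal P_{u_j}=\min\Big\{a_i,\sum_{j\in B}u_j\Big\}. \tag{14}$$

*Proof:* Treat all coefficients as indeterminates, and fix a view. The degrees of the factors of $g_{ij}q_{F\cap\mathcal M_j}$ add up to $a_i-u_j$. The space in (14) is therefore the image of a linear map $\bigoplus_{j\in B}\mathcal P_{u_j}\to\mathcal P_{a_i}$, and (14) says that this map has maximal rank.

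We show that some maximal minor is a nonzero polynomial in the coefficients. Order $B$, and let

$$k_j=\min\Big\{\sum_{l\in B,\,l<j}u_l,\ a_i-u_j\Big\}.$$

Different $j$ involve disjoint sets of factors. Allowing leading coefficients to vanish, we can specialize the factors to monomials so that $g_{ij}q_{F\cap\mathcal M_j}=z^{k_j}$ for every $j\in B$. By induction on $j$, the intervals $[k_j,k_j+u_j)$ cover exactly $[0,\min\{a_i,\sum_ju_j\})$. So the rank is maximal at this specialization.

Multiply one such minor for each view, all leading coefficients, and the resultants that express coprimality. The product is a nonzero integer polynomial, so it has a nonzero value at some integer point. This point works for every prime that does not divide the value. ∎

### B. Rewriting the Gains

Put $\varphi_{ij}=g_{ij}/q_{\mathcal D_i\cap\mathcal M_j}$. Whether $\varphi_{ij}$ is constant depends only on the degrees. We make the following assumption.

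*Condition (G):* There is a set $E$ of links, containing all links with nonconstant $\varphi_{ij}$, whose gains are algebraically independent over the field $\mathbb K$ generated by the remaining gains.

Choose a real number $t$ that is transcendental over the field generated by all gains. Define $c_{ij}$ by

$$h_{ij}=c_{ij}\,\varphi_{ij}(t). \tag{15}$$

Outside $E$ we have $c_{ij}\in\mathbb K$. The number $t$ and the $c_{ij}$ on $E$ generate the same field over $\mathbb K$ as $t$ and the $h_{ij}$ on $E$. This field has transcendence degree $|E|+1$ over $\mathbb K$, so the former $|E|+1$ generators are algebraically independent over $\mathbb K$. It follows that *$t$ is transcendental over the field generated by all the $c_{ij}$.*

The factors $c_{ij}$ are aligned with monomials, as in [3], [4]. Let $\Gamma_\nu\subset\mathbb R$ be the additive group generated by the monomials of degree at most $\nu$ in the $c_{ij}$. It is free abelian, and its rank is at least one and grows at most polynomially in $\nu$. Given $\epsilon>0$, we can thus choose $\nu$ so that the ranks $\gamma$ of $\Gamma_\nu$ and $\gamma'$ of $\Gamma_{\nu+1}$ satisfy

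$$\gamma\le\gamma'\le(1+\epsilon)\gamma. \tag{16}$$

Fix bases $\omega\in\mathbb R^\gamma$ and $\omega'\in\mathbb R^{\gamma'}$ of these groups. Multiplication by $c_{ij}$ maps $\Gamma_\nu$ injectively into $\Gamma_{\nu+1}$. It is given by an integer $\gamma'\times\gamma$ matrix $C_{ij}$ of rank $\gamma$. We take the prime $p$ so large that Lemma 1 applies and every $C_{ij}$ has rank $\gamma$ modulo $p$.

### C. Source Node

We first describe one layer. Source $j$ draws a vector $f_j$ of $\gamma$ polynomials of degree less than $x_j$. All coefficients are independent and uniform on $\{0,\dots,p-1\}$. The real symbol of the layer is $\xi_j=\omega\cdot f_j(t)$. For $m\in\mathcal M_j$, the message symbol is

$$V_m=f_j\bmod(p,q_m)\ \in\ \big(\mathbb F_p[z]/(q_m)\big)^\gamma.$$

By (12) and the Chinese remainder theorem, the $V_m$ are independent and uniform. Moreover, given $V_A$, the $f_j$ are independent, and $f_j\bmod p$ is uniform on a coset of

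$$\big(q_{A\cap\mathcal M_j}\,\mathcal P_{x_j-n(A\cap\mathcal M_j)}\big)^\gamma. \tag{17}$$

The channel input superposes $\kappa$ independent layers:

$$X_j=\sum_{l=1}^\kappa\rho^{-l}\xi_{j,l}. \tag{18}$$

The ratio $\rho\in(0,1)$ is chosen below and does not depend on $P$. We let $\kappa$ be the largest integer with $\rho^{-\kappa}(1+\max|\xi_j|)/(1-\rho)\le\sqrt P$, where the maximum is over all sources and symbols. The power constraint then always holds, and

$$L-O(1)\le\kappa\log(1/\rho)\le L. \tag{19}$$

In this section, $O(1)$ denotes terms that do not grow with $P$.

### D. Destination Node

For $B\subseteq\mathcal N_i$, define

$$y_{i,B}=\sum_{j\in B}g_{ij}\,q_{\mathcal D_i\setminus\mathcal M_j}\,C_{ij}f_j\ \in\ \mathbb Z[z]^{\gamma'}. \tag{20}$$

By (15), the noiseless signal of one layer is

$$\sum_{j\in B}h_{ij}\xi_j=\frac{\omega'\cdot y_{i,B}(t)}{q_{\mathcal D_i}(t)}. \tag{21}$$

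Since $t$ is transcendental over the field of the $c_{ij}$, the numbers $\omega'_lt^k$ are linearly independent over $\mathbb Q$. Thus (21) and $y_{i,B}$ determine each other.

For $j\in\mathcal B_i$, the $j$th term of (20) has degree less than

$$a_i-e_{ij}+n(\mathcal D_i\setminus\mathcal M_j)+x_j=a_i+n(\mathcal D_i).$$

For other $j$, its degree is less than $n(\mathcal D_i\setminus\mathcal M_j)+x_j$. Both bounds are at most $n$ by (12). So $y_{i,B}$ has $\gamma'n$ coefficients, each at most a constant times $p$ in absolute value. It is therefore determined by its reduction modulo $p$ and a carry that takes at most $2^{c_0}$ values, where $c_0$ does not depend on $p$. This is the idea of the representation theorem used in [1], applied to the lattices $p\mathbb Z\subset\mathbb Z$. We enlarge $p$ so that

$$c_0+1\le\epsilon\gamma n\log p. \tag{22}$$

Let $\zeta_i$ be the signal (21) for $B=\mathcal N_i$, and let $m\in\mathcal D_i\cap\mathcal M_j$. Every term of (20) except the $j$th is divisible by $q_m$, so

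$$y_{i,\mathcal N_i}\equiv g_{ij}\,q_{\mathcal D_i\setminus\mathcal M_j}\,C_{ij}V_m\pmod{(p,q_m)}.$$

The polynomial factor is invertible by Lemma 1, and $C_{ij}$ has a left inverse modulo $p$. Hence $\zeta_i$ determines every $V_m$ with $m\in\mathcal D_i$.

It remains to remove the noise. We follow Stotz and Bölcskei [14], who applied Hochman's theorem to the self-similar inputs of [15].

*Lemma 2 ([16, Theorem 1.8], in the form of [14, Theorem 2]):* Let $U_0,U_1,\dots$ be i.i.d. real random variables with finitely many values, and let $J\subset(0,1)$ be a compact interval of positive length. For all $\rho\in J$ outside a set of Hausdorff dimension zero,

$$\lim_{s\to\infty}\frac{H\big(\lfloor s\sum_{k\ge0}\rho^kU_k\rfloor\big)}{\log s}=\min\Big\{1,\frac{H(U_0)}{\log(1/\rho)}\Big\}.$$

Choose $\rho$ outside the exceptional sets of all the $\zeta_i$, with

$$\gamma'n\log p+c_0\le\log(1/\rho)\le\gamma'n\log p+c_0+1. \tag{23}$$

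The count above gives $H(\zeta_i)\le\log(1/\rho)$. Let $\zeta_i^\kappa=(\zeta_{i,1},\dots,\zeta_{i,\kappa})$ be the signals of the layers. Extend this i.i.d. sequence to indices $l\le0$, and put $T=\lfloor\sum_{l\le\kappa}\rho^{-l}\zeta_{i,l}\rfloor$. Lemma 2 gives $H(T)=\kappa H(\zeta_i)+o(\kappa)$.

The terms with $l\le0$ have a bounded sum, so $H(T\mid\zeta_i^\kappa)=O(1)$. The integer $T-\lfloor Y_i\rfloor$ has bounded second moment, so $H(T\mid Y_i)=O(1)$. Consequently

$$H(\zeta_i^\kappa\mid Y_i)\le H(T\mid Y_i)+H(\zeta_i^\kappa)+H(T\mid\zeta_i^\kappa)-H(T)=o(\kappa). \tag{24}$$

### E. Equivocation Rate

We return to one layer. Let $G_i\subseteq\mathbb F_p^{\gamma'}$ be the intersection of the images of the $C_{ij}$, $j\in\mathcal N_i$, modulo $p$. Its dimension $\gamma_i$ is at most $\gamma$, and its codimension is at most $K\epsilon\gamma$ by (16). Let $\Pi_i$ be a linear projection onto $G_i$.

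Fix a view $(i,B,F)$. We split the noiseless observation $y_{i,B}$ into two parts. The first is

$$\Omega=\Pi_i\,(y_{i,B}\bmod p),$$

where $\Pi_i$ acts on each coefficient vector. The second, $\Xi$, consists of $(\mathrm{Id}-\Pi_i)(y_{i,B}\bmod p)$ and the carry. By (22), $\Xi$ takes at most $2^{(K+1)\epsilon\gamma n\log p}$ values.

Substituting (17) into (20) gives two facts.

(a) Given $V_{\mathcal D_i}$, the variable $\Omega$ lies in a fixed coset of $G_i\otimes q_{\mathcal D_i}\mathcal P_{a_i}$, a space of dimension $\gamma_ia_i$. Indeed, $q_{\mathcal D_i\setminus\mathcal M_j}q_{\mathcal D_i\cap\mathcal M_j}=q_{\mathcal D_i}$, and $g_{ij}\mathcal P_{e_{ij}}\subseteq\mathcal P_{a_i}$ for $j\in B$.

(b) Given $V_{\mathcal D_i\cup F}$, the variable $\Omega$ is uniform on a coset of

$$G_i\otimes q_{\mathcal D_i}\sum_{j\in B}g_{ij}\,q_{F\cap\mathcal M_j}\mathcal P_{u_j},$$

because each $\Pi_iC_{ij}$ maps onto $G_i$. By Lemma 1, this space has dimension $\gamma_i(a_i-n\theta_{i,B,F})$.

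If $\theta_{i,B,F}=0$, the two cosets coincide. In that case $\Omega$ is independent of $V_F$.

### F. Outer Code

We finally remove the decoding errors and the leakage through $\Xi$. The tools are random binning, as in [17], and the collision argument of privacy amplification [18].

Put $L'=\kappa\gamma n\log p$. By (16), (19), (22) and (23),

$$\frac{L-O(1)}{1+2\epsilon}\le L'\le L. \tag{25}$$

In one channel use, the $\kappa$ symbols of message $m$ have entropy $d_mL'$. Let $\Delta$ be the smallest multiple of $\log p$ that is at least $(K+1)\epsilon L'$. By (24), for large $P$ and $m\in\mathcal D_i$, the entropy of these symbols given $Y_i$ is at most $\Delta-1$. Let $\mu=|\mathcal M|$ and

$$R_m=d_mL'-(\mu+2)\Delta, \tag{26}$$

which is positive for small $\epsilon$ and large $P$.

From now on, $f_j$, $V_m$, $\Omega$ and $\Xi$ collect all layers of $N$ channel uses. Then $\Xi$ takes at most $2^{N\Delta}$ values. Independently for each $m$, choose a uniformly random bijection $\pi_m$ from triples $(W_m,S_m,Q_m)$ to the values of $V_m$. The three entries range over sets of sizes

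$$2^{NR_m},\qquad 2^{N\Delta},\qquad 2^{N(\mu+1)\Delta}.$$

The index $S_m$ is public and will be fixed later, while $Q_m$ is uniform private randomness. Source $j$ computes $V_m=\pi_m(W_m,S_m,Q_m)$ for $m\in\mathcal M_j$. It draws $f_j$ uniformly among the values with these residues, and sends (18).

For the moment, let $S=(S_m)$ be uniform. The $f_j$ then have the uniform law of Section IV-C and are independent of $\pi=(\pi_m)$.

*1) Reliability:* For $m\in\mathcal D_i$, destination $i$ lists the values of $V_m$ whose probability given $Y_i^N$, under the uniform law, is at least $2^{-N(\Delta-1/2)}$. It looks in this list for a unique value with index $S_m$. By the law of large numbers, the list contains the true value with probability tending to one. It has at most $2^{N(\Delta-1/2)}$ entries, and each wrong entry has the right index with probability at most $2^{-N\Delta}$. The average error probability thus vanishes.

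*2) Leakage of every code:* Fix any values of $\pi$ and $S$. The $f_j$ are now jointly uniform on a subset of density $2^{-N\mu\Delta}$, so their law has relative entropy $N\mu\Delta$ with respect to the uniform law. Fact (a) gives

$$H(\Omega\mid V_{\mathcal D_i})\le N\kappa\gamma_ia_i\log p.$$

By fact (b), the amount by which $H(\Omega\mid V_{\mathcal D_i\cup F})$ falls short of the logarithm of the coset size is a conditional relative entropy between the two laws. By the chain rule and data processing, it is at most $N\mu\Delta$. So

$$H(\Omega\mid V_{\mathcal D_i\cup F})\ge N\kappa\gamma_i(a_i-n\theta_{i,B,F})\log p-N\mu\Delta.$$

The $V_m$ are still independent, and $Y^N_{i,B}$ is a function of $(\Omega,\Xi)$ and noise. Hence

$$I(W_F;Y^N_{i,B})\le I(V_F;\Omega\mid V_{\mathcal D_i})+N\Delta\le N\big(\theta_{i,B,F}L'+(\mu+1)\Delta\big). \tag{27}$$

*3) Strong secrecy:* Let $\theta_{i,B,F}=0$ and $F\ne\emptyset$, and let $\pi$ and $S$ be random again. Put

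$$\Theta=(\Omega,\ \pi_{\mathcal M\setminus F},\ \Xi,\ S_{\mathcal M\setminus F}).$$

The pair $(V_F,\Theta)$ is independent of $\pi_F$. Let $V'_F$ be a conditionally independent copy of $V_F$ given $\Theta$. For nonempty $A\subseteq F$, the variable $V_A$ is uniform and independent of the first two entries of $\Theta$. The last two entries take at most $2^{N\mu\Delta}$ values. Since $V'_A$ is a guess of $V_A$ based on $\Theta$,

$$\Pr(V'_A=V_A)\le2^{N\mu\Delta}\,2^{-Nd(A)L'}. \tag{28}$$

Let $\Psi_m=(W_m,S_m)$, which takes $b_m=2^{N(d_mL'-(\mu+1)\Delta)}$ values. Let $\Psi'_m$ be the corresponding part of $\pi_m^{-1}(V'_m)$. Two distinct values of $V_m$ have the same $\Psi_m$ with probability at most $1/b_m$, independently over $m$. Splitting according to the set $A$ on which $V_F$ and $V'_F$ agree, and using (28), we get

$$\Pr(\Psi'_F=\Psi_F)\prod_{m\in F}b_m\le1+\sum_{\emptyset\ne A\subseteq F}\Pr(V'_A=V_A)\prod_{m\in A}b_m\le1+2^{\mu-N\Delta}.$$

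Jensen's inequality gives $H(\Psi_F\mid\Theta,\pi_F)\ge-\log\Pr(\Psi'_F=\Psi_F)$. Therefore

$$\begin{aligned}
I(W_F;Y^N_{i,B}\mid S,\pi)&\le NR(F)-H(W_F\mid S_F,\Theta,\pi_F)\\
&\le\sum_{m\in F}\log b_m-H(\Psi_F\mid\Theta,\pi_F)\le\log\big(1+2^{\mu-N\Delta}\big).
\end{aligned} \tag{29}$$

Add all error probabilities and the leakages of all views with $\theta_{i,B,F}=0$. The average of this finite sum over $(S,\pi)$ tends to zero. Fix values of $S$ and $\pi$ for which the sum is at most its average. The bound (27) holds for these values as well. In view of (25) and (26), and since $\epsilon$ is arbitrary, we have proved the following.

*Theorem 2:* Let $d\in\mathcal R_0$ be rational, and assume Condition (G). For every $\epsilon>0$ and all large $P$, one reliable sequence of codes satisfies (3) and, in every view $(i,B,F)$,

$$\limsup_{N\to\infty}\frac1NI(W_F;Y^N_{i,B})\le(\theta_{i,B,F}+\epsilon)L.$$

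In every view with $\theta_{i,B,F}=0$, it also has $I(W_F;Y^N_{i,B})\to0$.

## V. SECURE DEGREES OF FREEDOM

### A. General Networks

Let all gains be algebraically independent over $\mathbb Q$. Then (G) holds with $E$ equal to the set of all links. Take $B=\mathcal B_i$ in (13). We have

$$a_i=\max_{j\in\mathcal B_i}\big(u_j+n(F\cap\mathcal M_j)\big),\qquad \frac{u_k}n=\sigma_k(d)-d\big(\mathcal M_k\cap(\mathcal D_i\cup F)\big).$$

Hence $\theta_{i,\mathcal B_i,F}=\lambda^*_{i,\mathcal B_i,F}(d)$, and Theorems 1 and 2 meet at every rational point. Any other $d\in\mathcal R_0$ can be approximated from below by rational points of $\mathcal R_0$, at which $\lambda^*$ is no larger. This gives our main result.

*Theorem 3:* Consider any network of Section II whose link gains are algebraically independent over $\mathbb Q$. A pair $(d,\lambda)$ is achievable if and only if $d\in\mathcal R_0$ and

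$$\lambda_{i,F}\ge\lambda^*_{i,\mathcal B_i,F}(d)\quad\text{for all }i\text{ and }F\subseteq\mathcal M\setminus\mathcal D_i.$$

The same codes give strong secrecy for all pairs $(i,F)$ with $\lambda^*_{i,\mathcal B_i,F}(d)=0$.

The hypothesis excludes only a countable union of algebraic hypersurfaces, so it holds for almost all gains.

*Corollary 1:* Under the same hypothesis, the secure degrees of freedom region of any secrecy requirement, weak or strong, is the set of $d\in\mathcal R_0$ such that

$$d(F\cap\mathcal M_j)\le\sum_{k\in\mathcal B_i\setminus\{j\}}\Big(\sigma_k(d)-d\big(\mathcal M_k\cap(\mathcal D_i\cup F)\big)\Big) \tag{30}$$

for all listed pairs $(i,F)$ and all $j\in\mathcal B_i$.

Each $\sigma_k$ is a minimum of affine functions, so this region is a polytope.

*Remark 1:* Once $d$ is fixed, there is no trade-off between different eavesdroppers, or between different sets of messages. Each leakage pre-log can be made as small as if it were the only one that mattered.

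*Remark 2:* Both regions of [9] follow at once. In the multiple access wiretap channel, $\sigma_k-d_k=1-d(\mathcal M)$, and (30) reads $d_j\le(K-1)(1-d(\mathcal M))$. In the fully connected interference channel, $\sigma_k=1-\max_{r\ne k}d_r$. There (6) reads $d_j+d_k\le1$ for $j\ne k$, and the tightest case of (30) is $d(\mathcal M)\le(K-1)(1-\max_jd_j)$.

*Remark 3:* With no secrecy requirement the region is $\mathcal R_0$, that is, $d(\mathcal D_i\cup\mathcal M_j)\le1$ on every link. For fully connected networks, these inequalities appear as the outer bound for X networks in [19], and as the region for general demands with one message per source in [20].

### B. The Cost of Secrecy

Suppose that $|\mathcal B_i|\ge\delta\ge1$ for every destination in the secrecy requirement. Let $d\in\mathcal R_0$ and $d'=(1-1/\delta)d$. Each term on the right of (30), evaluated at $d'$, is at least

$$\sigma_k(d')-d'(\mathcal M_k)=1-\max_{r:\,k\in\mathcal N_r}d'(\mathcal D_r\cup\mathcal M_k)\ge\frac1\delta.$$

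There are at least $\delta-1$ terms, and the left side is at most $1-1/\delta$. So $d'$ satisfies (30).

*Corollary 2:* Let the gains be algebraically independent. If every destination in the secrecy requirement hears at least $\delta$ unexposed sources, then the secure degrees of freedom region contains $(1-1/\delta)\mathcal R_0$.

*Remark 4:* The factor cannot be improved, as the wiretap channel with $\delta-1$ helpers shows. For $\delta=K-1$ it is the factor that multiplies the rate in [1, (22)]. Thus the vanishing cost observed there needs neither symmetry, nor very strong interference, nor full connectivity.

### C. Interference Channels with Arbitrary Cross Gains

Let $\mathcal M_i=\mathcal D_i=\{i\}$ for $i=1,\dots,K$. The interferers of destination $i$ are the sources in $\mathcal N_i\setminus\{i\}$. Assume that every source interferes somewhere, and let $\delta$ be the least number of interferers at a destination that has any. For an integer $\tau\ge0$, we require

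$$\frac1NI\big(W_{\mathcal M\setminus\{i\}};Y_i^N\mid X_{\mathcal T}^N\big)\to0\quad\text{for all }i\text{ and all sets }\mathcal T\text{ of at most }\tau\text{ sources}. \tag{31}$$

The code does not know which sources are exposed. The case $\tau=0$ is ordinary secrecy. Put $w=[\delta-\tau]^+$, and consider points with all $d_i=d$. At such points $\sigma_k=1-d$.

For the converse, choose a destination $i$ with $\delta$ interferers and a set $B\subseteq\mathcal N_i$ of size $w+1$ that contains an interferer. At most $\tau$ sources of $\mathcal N_i$ lie outside $B$. Theorem 1 gives $d\le w(1-2d)$.

For achievability we may assume $w\ge1$. Take $d=w/(2w+1)$, $n=2w+1$ and $\mathcal B_i=\mathcal N_i$. At a destination with interferers, $e_{ii}=1$ and $e_{ij}=a_i=w+1$ for $j\ne i$. So $\varphi_{ij}$ is constant on every cross link, and we may take $E$ in (G) to be the set of direct links. For $F=\mathcal M\setminus\{i\}$ we have $u_j=1$ for all $j$. Hence $\theta_{i,B,F}=0$ whenever $|B|\ge w+1$, which covers every $B=\mathcal N_i\setminus\mathcal T$ in (31). A destination without interferers has no leakage.

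Finally, suppose that the graph is $\delta$-regular: each destination has $\delta$ interferers, and each source interferes at $\delta$ destinations. Let $(d_1,\dots,d_K)$ be any point achievable under (31). Theorem 1 gives

$$\sum_{k\in B}d_k\le\sum_{k\in B\setminus\{j\}}\sigma_k \tag{32}$$

for all $B\subseteq\mathcal N_i$ of size $w+1$ and all $j\in B\setminus\{i\}$. Choose $i$ uniformly. Let $B=\mathcal N_i$ if $\tau=0$, and otherwise let $B$ be a uniform set of $w+1$ interferers of $i$. Choose $j$ uniformly in $B\setminus\{i\}$.

By regularity, the expectation of (32) is $(w+1)\bar d\le w\bar\sigma$, where bars denote averages over users. Bounding the maximum in (5) from below by the average over the $\delta$ destinations at which $k$ interferes gives $\bar\sigma\le1-\bar d$. Therefore $\bar d\le w/(2w+1)$. We summarize these findings.

*Theorem 4:* Consider an interference channel in which every source interferes somewhere, with $\delta$ as above. Let the cross gains be arbitrary nonzero real numbers, and let the direct gains be algebraically independent over the field that the cross gains generate. Under (31), the largest secure degrees of freedom that all users can have simultaneously is

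$$\frac{w}{2w+1},\qquad w=[\delta-\tau]^+.$$

It is achievable with strong secrecy. If the graph is $\delta$-regular, the sum secure degrees of freedom equal $Kw/(2w+1)$.

*Remark 5:* Without secrecy, the symmetric value is $1/2$ on all of these graphs. With secrecy, more interference is strictly better. For $\tau=0$, a one-sided ring gives $1/3$ per user, a two-sided ring $2/5$, and a wrapped hexagonal layout $6/13$. The complete graph gives the value of [7], now for every choice of nonzero cross gains.

*Remark 6:* Some hypothesis on the gains is needed. If a fully connected channel has all gains equal, its destinations are statistically identical and no secrecy is possible. Also, generic direct gains alone do not suffice for the whole region of Corollary 1. Take the fully connected channel with $K=4$ and unit cross gains. Destinations 1 and 2 see sources 3 and 4 only through $X_3+X_4$. Treating this sum as one helper in Theorem 1 gives $d_1\le2(1-d_1)$, that is, $d_1\le2/3$. Generic gains allow $d_1=3/4$.

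## VI. CONCLUSION

For single-antenna one-hop Gaussian networks with independent sources, non-colluding destinations and algebraically independent gains, we have determined the trade-off between the pre-logs of rate and leakage, for every topology and every set of demands. The protection offered by interference is the sum of the unused entropies of the sources that an eavesdropper hears, and one polynomial code delivers it to all destinations at once. Theorem 1 shows that no other choice of nonzero gains on the same links does better. The corresponding trade-off for algebraically dependent gains, or for destinations that pool their signals, is not settled here.
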